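# The Fermi Gas in the Complex Plane: Eigenvalues and Eigenvectors near the End of the Flow to Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg, Riser, Scalettar and Zee recently studied non-hermitian random matrices with a penalty for non-normality. The squared singular values form an ideal Fermi gas on a half-line, which crosses over from Wigner-Dyson to Poisson statistics as the penalty $g$ grows. We ask what kind of gas the complex eigenvalues form during this crossover. We take $N\to\infty$ with a fixed polynomial confining potential per particle, and with a thermal wavelength of the order of the fermion spacing. For Ginibre's potential this means $g\propto N^3$.

In this regime we prove that the complex eigenvalues, an interacting gas in two dimensions, have exactly the equation of state of the ideal Fermi gas in one dimension. Their empirical measure obeys a full large deviation principle governed by the free energy density of that gas. The mean density of eigenvector self-overlaps converges weakly to its pressure. For Ginibre's potential we also prove that smooth, compactly supported linear statistics are asymptotically Gaussian, with an explicit level compressibility strictly between the Ginibre and Poisson values. For that potential we obtain, in addition, an exact sum rule for the overlap matrix, valid for all $N$ and $g$.

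## 1 Introduction

Let an $N\times N$ complex matrix $\phi$ be drawn from the ensemble

$$\mathbb P(d\phi)\propto e^{-\mathrm{Tr}\,v(\phi^\dagger\phi)-t\,\mathrm{Tr}\,C^2}\,d\phi,\qquad C=[\phi,\phi^\dagger].\tag{1}$$

Here $t\ge0$, and $v$ is either Ginibre's potential $v(x)=x$ or a real polynomial of degree at least two with positive leading coefficient. With $v=NV$ and $t=Ng$ this is the flow to normality of Feinberg, Riser, Scalettar and Zee [1]. It leads from the ensembles of the Single Ring Theorem [2] to an ensemble of normal matrices.

The eigenvalues $x_i$ of $\phi^\dagger\phi$ form an ideal Fermi gas with thermal wavelength $\lambda=\sqrt{\pi/t}$ [1]. As in the model of Moshe, Neuberger and Shapiro [3], their repulsion fades when $\lambda$ drops below their spacing. We therefore study the *crossover regime*

$$N\to\infty,\qquad \lambda=\ell/N\quad(\text{that is, } t=\pi N^2/\ell^2),\qquad v\text{ and }\ell>0\text{ fixed}.\tag{2}$$

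In the notation of [1] this is $V=v/N$ and $g=\pi N/\ell^2$. After $\phi$ is multiplied by $N^{1/(2j)}$, it also describes the fixed potential $V=x^j$ at $g=\pi N^{1+2/j}/\ell^2$. This includes the potentials $x$ and $x^2$ discussed in [1].

The crossover is analyzed in [1] for the singular values. Our question concerns the complex eigenvalues $z_i$: *what is the thermodynamics of the gas they form?* The singular values do not answer it directly, for two reasons. They carry no angular information. Moreover, a small commutator does not tie eigenvalues to singular values. The weighted shift with squared weights $4k(N-k)/N^2$ has $\|C\|\le4/N$, and yet all its eigenvalues vanish.

To state the answer, let $dA=d^2z/\pi$, so that $\int F(|z|^2)\,dA=\int_0^\infty F\,dx$. The pressure and the free energy density of the one-dimensional ideal Fermi gas are

$$p(u)=\frac1\ell\int_{\mathbb R}\log\big(1+e^{u-\pi k^2}\big)dk=-\frac1\ell\,\mathrm{Li}_{3/2}(-e^u),\qquad \mathcal F(n)=\sup_u\,[nu-p(u)].\tag{3}$$

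Define the local chemical potential by

$$u(z)=\mu-v(|z|^2),\qquad\text{with }\mu\text{ fixed by }\int p'(u)\,dA=1,\tag{4}$$

and let $\nu_\phi=N^{-1}\sum_i\delta_{z_i}$.

**Theorem 1.** *In the regime (2), $\nu_\phi$ satisfies a large deviation principle in the weak topology, with speed $N$ and good rate function*

$$I(\nu)=\int\big[\mathcal F(n)-nu+p(u)\big]\,dA\qquad\text{if }\nu=n\,dA,\tag{5}$$

*and $I(\nu)=\infty$ if $\nu$ has no density. In particular $\nu_\phi\to p'(u)\,dA$ in probability.*

Thus every density profile in the plane, radial or not, has the free energy of one-dimensional fermions, with area in place of length. The two gases are nevertheless different at short distances, as Appendix C shows for $N=2$.

The pressure has a meaning in terms of eigenvectors. Let $\Pi_i$ be the spectral projection of $\phi$ belonging to $z_i$, and let $\mathcal O_{ij}=\mathrm{Tr}\,\Pi_i^\dagger\Pi_j$ be the overlap matrix of Chalker and Mehlig [4]. The self-overlap $\mathcal O_{ii}\ge1$ is the squared condition number of $z_i$.

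**Theorem 2.** *In the regime (2), for every bounded continuous $f$,*

$$\frac1N\,\mathbb E\sum_i f(z_i)\,\mathcal O_{ii}\longrightarrow\int f\,p(u)\,dA .\tag{6}$$

**Theorem 3.** *Let $v(x)=x$ and let $f\in C_c^\infty(\mathbb C)$ be real. In the regime (2), $N^{-1/2}\big(\sum_if(z_i)-\mathbb E\sum_if(z_i)\big)$ converges in law to a centered Gaussian of variance*

$$\sigma^2(f)=\min_{a\in\mathbb R}\int(f-a)^2\,p''(u)\,dA .\tag{7}$$

The local mean self-overlap per eigenvalue and the local level compressibility are therefore

$$\frac{p}{p'}=\frac{\mathrm{Li}_{3/2}(-e^u)}{\mathrm{Li}_{1/2}(-e^u)}>1,\qquad \frac{p''}{p'}=\frac{\mathrm{Li}_{-1/2}(-e^u)}{\mathrm{Li}_{1/2}(-e^u)}\in(0,1).$$

As $u\to-\infty$ both tend to $1$, the value for a normal matrix with Poisson eigenvalues. As $u\to+\infty$ they behave as $2u/3$ and $1/(2u)$. This matches Ginibre's ensemble, whose overlaps diverge with $N$ and whose compressibility is zero.

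The link between eigenvalues and singular values comes from an identity that holds along the entire flow. Call a smooth function $\eta:\mathbb C\to\mathbb C$ *tempered* if it and each of its derivatives are polynomially bounded.

**Theorem 4.** *Let $v(x)=x$, and let $N\ge1$ and $t\ge0$ be arbitrary. If $\eta$ is tempered and $\mathrm{Re}\,(z\eta(z))$ is bounded below, then*

$$\mathbb E\Big[\det_{ij}\big(\delta_{ij}+\bar\partial\eta(z_i)\,\mathcal O_{ij}\big)\,e^{-\sum_iz_i\eta(z_i)}\Big]=1 .\tag{8}$$

*Moreover, as measures on the plane,*

$$\mathbb E\sum_i\mathcal O_{ii}\,\delta_{z_i}=\mathbb E\,\#\{i:|z_i|>|z|\}\;dA(z).\tag{9}$$

Let us place these results among earlier work. For $v=x$ the ensemble (1) is Hoppe's two-matrix model. Kazakov, Kostov and Nekrasov [5] obtained its singular value determinant and studied its partition function. At strong coupling a hemispherical planar density was proposed in [6], and this is the shape of $p'(u)$ as $\ell\to\infty$. A different interpolation between Ginibre and Poisson statistics was solved in [7], where the eigenvalues are free fermions in the lowest Landau level. The closest analog of Theorem 1 known to us is the gas of critically coupled vortices, which has the equation of state of hard rods on a line [8].

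At $t=0$, (9) is the known Ginibre formula [4, 9]. Large-$N$ overlaps of single ring ensembles were found in [10]. We know of no earlier result on the large deviations or the compressibility of the $z_i$, or on the overlaps, for $t>0$.

The proofs use two symmetries of the commutator. It is unchanged when $\phi^\dagger$ is shifted by a matrix commuting with $\phi$. This gives Theorem 4 by a deformation argument of Duistermaat-Heckman type [11]. It is also unchanged by matrix shears, which are familiar from Calogero-Moser spaces [12]. These let us turn an arbitrary profile into a radial one.

Section 2 collects the facts we need about singular values. Sections 3, 4, 5 and 6 prove Theorems 4, 1, 2 and 3, in that order. Appendices A and B contain two technical steps.

Throughout, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert-Schmidt and trace norms. The letter $c$ denotes constants independent of $N$. We write $\phi=X+iY$ with $X,Y$ hermitian.

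## 2 The Gas of Singular Values in the Crossover Regime

By the Itzykson-Zuber formula [1, Section 2], there is a constant $c_N$ such that the infinite measure $\mathfrak m(d\phi)=c_Ne^{-t\,\mathrm{Tr}\,C^2}d\phi$ induces on the unordered $x_i\ge0$ the measure

$$\frac1{N!}\det_{ij}\Big(\lambda^{-1}e^{-\pi(x_i-x_j)^2/\lambda^2}\Big)\,dx_1\cdots dx_N .\tag{10}$$

We need a wider class of potentials than polynomials. A *weight* is a continuous function $w\not\equiv0$ on $[0,\infty)$ with $0\le w(x)\le c\,e^{-x}$. Put

$$\mathcal Z(w)=\int\prod_iw(x_i)\,d\mathfrak m,\qquad d\mathbb P_w=\frac{\prod_iw(x_i)}{\mathcal Z(w)}\,d\mathfrak m,\qquad u_w(z)=\log w(|z|^2).$$

We set $p$ and its derivatives equal to $0$ at $-\infty$, and call $w$ *normalized* if $\int p'(u_w)\,dA=1$. The ensemble (1) is $\mathbb P_w$ for the normalized weight $w=e^{\mu-v}$.

Appendix A proves the following facts in the regime (2).

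* **(F1)** Every weight satisfies $\log\mathcal Z(w)\le N\int p(u_w)\,dA+o(N)$. Equality holds if $w$ is normalized.
* **(F2)** For normalized $w$, the mean density of the $x_i$ is at most $cNw(x)$, and $\mathbb P_w(\|\phi\|_2^2>s)\le e^{cN-s/2}$.
* **(F3)** For real bounded continuous $F$, the centered sum $N^{-1/2}\sum_iF(x_i)$ is asymptotically Gaussian under (1). Its limiting variance is (7) with $f(z)=F(|z|^2)$.

By (F1), every $\mathbb P_w$ with $w$ normalized has density at most $e^{cN}$ with respect to the ensemble (1) with $v=x$. We use this to transfer tail bounds from that ensemble.

For $v=x$ the commutator is conditionally Gaussian. In an eigenbasis of $X$, with eigenvalues $a_j$, we have $C_{jk}=-2i(a_j-a_k)Y_{jk}$. The conditional density of $Y$ is proportional to

$$\exp\Big(-\sum_{j,k}\big[1+4t(a_j-a_k)^2\big]|Y_{jk}|^2\Big).$$

Hence, given $X$, the matrix $C$ is a centered Gaussian vector in the space of hermitian matrices, with covariance at most $1/(2t)$ times the identity.

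In particular, $\langle e,Ce\rangle$ has conditional variance at most $1/(2t)$ for each unit vector $e$. The unit sphere has a $\frac14$-net with at most $81^N$ points, and $\|C\|$ is at most twice the maximum of $|\langle e,Ce\rangle|$ over this net. For every normalized weight we conclude that

$$\mathbb P_w(\|C\|>s)\le e^{cN-ts^2/4},\qquad\text{and hence}\qquad\mathbb E_w\|C\|^2\le c/N .\tag{11}$$

## 3 A Sum Rule for Eigenvector Overlaps

Fix $N$, $t\ge0$ and a tempered $\eta$. We want to replace $\phi^\dagger$ in the matrix integral by

$$\psi_s=\phi^\dagger+sB,\qquad B=\sum_i\eta(z_i)\,\Pi_i .$$

This leaves $[\phi,\psi_s]=C$ unchanged. The matrix $B$ is singular where eigenvalues collide, so we work on the variety

$$\mathcal X=\Big\{(\phi,z_1,\dots,z_N):\ \det(y-\phi)=\prod_i(y-z_i)\ \text{for all }y\Big\}\subset\mathbb C^{m+N},\qquad m=N^2 .$$

It is defined by $N$ equations and has finite fibers over the matrices, so it has pure dimension $m$. Over the matrices with simple spectrum it is an $N!$-sheeted covering. The rest of $\mathcal X$ has lower dimension and zero volume.

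Lelong's theorem [13] states that the regular part of a pure-dimensional analytic set has locally finite volume, and that $\int_{\mathcal X}d\beta=0$ for every smooth compactly supported form $\beta$ on the ambient space. Since $\mathcal X$ is a cone, its volume in a ball grows as a power of the radius. The identity therefore extends to ambient forms that decay rapidly along $\mathcal X$ together with their first derivatives. Note that $\sum_i|z_i|^2\le\|\phi\|_2^2$ on $\mathcal X$.

Consider the ambient forms

$$\alpha=\sum_i\eta(z_i)\,dz_i,\qquad\omega_s=\mathrm{Tr}(d\phi^\dagger\wedge d\phi)+s\,d\alpha .$$

On the covering, first-order perturbation theory gives $dz_i=\mathrm{Tr}(\Pi_i\,d\phi)$. Thus $\mathcal O$ is the Gram matrix of the $dz_i$. Since $d\alpha=\sum_i\bar\partial\eta(z_i)\,d\bar z_i\wedge dz_i$, Sylvester's determinant identity yields

$$\omega_s^m=\det_{ij}\big(\delta_{ij}+s\,\bar\partial\eta(z_i)\,\mathcal O_{ij}\big)\,\omega_0^m .\tag{12}$$

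The form $\omega_0^m$ is a constant multiple of Lebesgue measure.

On the covering we also have $\alpha=\mathrm{Tr}(B\,d\phi)$, and so $\omega_s=\mathrm{Tr}(d\psi_s\wedge d\phi)$. Label the matrix entries so that $\alpha=\sum_aB_a\,d\phi_a$ and $\omega_s=\sum_ad\psi_a\wedge d\phi_a$. Then

$$m\,d\psi_a\wedge d\phi_b\wedge\omega_s^{m-1}=\delta_{ab}\,\omega_s^m,\qquad d\phi_a\wedge d\phi_b\wedge\omega_s^{m-1}=0 .$$

The function $G_s=\exp\big(-\mathrm{Tr}\,v(\psi_s\phi)-t\,\mathrm{Tr}[\phi,\psi_s]^2\big)$ is holomorphic in the pair $(\phi,\psi_s)$. Hence

$$m\,dG_s\wedge\alpha\wedge\omega_s^{m-1}=\sum_aB_a\frac{\partial G_s}{\partial\psi_a}\,\omega_s^m=(\partial_sG_s)\,\omega_s^m .$$

Since $\partial_s\omega_s^m=m\,d\alpha\wedge\omega_s^{m-1}$, we arrive at

$$\partial_s\big(G_s\,\omega_s^m\big)=m\,d\big(G_s\,\alpha\wedge\omega_s^{m-1}\big).\tag{13}$$

For $v=x$ we have $G_s=G_0\,e^{-s\sum_iz_i\eta(z_i)}$. This is an ambient smooth function. Under the hypothesis of Theorem 4 it decays rapidly on $\mathcal X$, uniformly for $0\le s\le1$. So $\int_{\mathcal X}G_s\omega_s^m$ is independent of $s$. Comparing $s=1$ with $s=0$ and using (12) proves (8).

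For general $v$ we integrate (13) at $s=0$ only. There $G_0\,d\alpha\wedge\omega_0^{m-1}$ and $dG_0\wedge\alpha\wedge\omega_0^{m-1}$ are both rapidly decaying ambient forms, so each is integrable. We obtain, for every tempered $\eta$,

$$\mathbb E\sum_i\bar\partial\eta(z_i)\,\mathcal O_{ii}=\mathbb E\sum_iz_i\eta(z_i)\,\mathrm{Tr}\big[\Pi_i\,v'(\phi^\dagger\phi)\big],\tag{14}$$

with both sides finite. The choice $\eta=\bar z$ shows that $\mathbb E\,\mathrm{Tr}\,\mathcal O<\infty$.

Now let $v=x$ and $\eta=z^{-1}\int_0^{|z|^2}F$, with $F$ smooth and compactly supported. Then (14) reads

$$\mathbb E\sum_iF(|z_i|^2)\,\mathcal O_{ii}=\int_0^\infty F(x)\,\mathbb E\,\#\{i:|z_i|^2>x\}\,dx .$$

Both measures in (9) are rotation invariant, so this proves (9) and completes the proof of Theorem 4.

### 3.1 The departure from normality

Let

$$D=\sum_ix_i-\sum_i|z_i|^2 .$$

This is the squared Hilbert-Schmidt norm of the strictly triangular part of the Schur form of $\phi$. We bound it using the convexity of the norm along a similarity orbit, an idea of Kempf and Ness [14].

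Let $R$ be the matrix whose columns are unit right eigenvectors, and define the hermitian matrix $H$ by $e^H=RR^\dagger$. Then $e^{-H/2}R$ is unitary, so $e^{-H/2}\phi\,e^{H/2}$ is normal. Work in an eigenbasis of $H$, with eigenvalues $h_a$, and put $d_{ab}=h_a-h_b$. Then $\sum_i|z_i|^2=\sum_{a,b}|\phi_{ab}|^2e^{-d_{ab}}$ and $\mathrm{Tr}\,HC=\sum_{a,b}|\phi_{ab}|^2d_{ab}$. Therefore

$$D+\sum_{a,b}|\phi_{ab}|^2\big(e^{-d_{ab}}-1+d_{ab}\big)=\mathrm{Tr}\,HC .\tag{15}$$

Every term on the left is non-negative.

Put $\Gamma=R^\dagger R$. It has unit diagonal, and $\mathcal O_{ij}=\Gamma_{ij}(\Gamma^{-1})_{ji}$. Oppenheim's inequality [15] states that the entrywise product of positive definite matrices $\Gamma$ and $\Gamma'$ has determinant at least $\det\Gamma'\prod_i\Gamma_{ii}$. Hence $\det\mathcal O\ge1/\det\Gamma=e^{-\mathrm{Tr}H}$.

Also $\mathrm{Tr}\,e^H=N$, and $|h|\le e^h-h$ for real $h$. It follows that $\|H\|_1\le N+\log\det\mathcal O$, and (15) gives

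$$D\le\|C\|\,\big(N+\log\det\mathcal O\big).\tag{16}$$

Return to the regime (2), first with $v=x$. The sum rule with $\eta=\bar z$ gives $\mathbb E\big[\det\mathcal O\;e^{-\|\phi\|_2^2}\big]\le1$. By Markov's inequality, (F2) and (11), the three bounds

$$\log\det\mathcal O\le\|\phi\|_2^2+N^{9/8},\qquad\|\phi\|_2^2\le N^{9/8},\qquad\|C\|\le N^{-3/8}$$

hold outside an event of probability at most $e^{cN-N^{9/8}/2}$. We insert them in (16) and transfer the estimate to any normalized weight. For large $N$,

$$\mathbb P_w\big(D>3N^{3/4}\big)\le e^{-N^{9/8}/3}.\tag{17}$$

Matrices such as the weighted shift of the Introduction are thus negligible even at the scale $e^{-cN}$.

## 4 The Equation of State of the Gas of Complex Eigenvalues

### 4.1 Shears

For real $a\in C_c^\infty(\mathbb R)$, the *shears*

$$\phi\mapsto\phi+a(Y),\qquad\phi\mapsto\phi+i\,a(X)$$

are bijections that preserve $d\phi$ and $C=-2i[X,Y]$. They therefore preserve $\mathfrak m$. Let $\Phi$ be a finite composition of shears. Then $\|\Phi(\phi)-\phi\|$ is bounded uniformly in $\phi$ and $N$. For $N=1$, $\Phi$ is an area preserving map of the plane, which we denote by the same letter.

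Write $\phi_N\rightsquigarrow\nu$ if there are normal matrices $M_N$ with $\|\phi_N-M_N\|_2^2=o(N)$ and $\nu_{M_N}\to\nu$. We use four properties of this notion.

**(a)** *If $D(\phi_N)=o(N)$, then $\phi_N\rightsquigarrow\nu$ if and only if $\nu_{\phi_N}\to\nu$.* The diagonal part of the Schur form is a normal approximant with the same eigenvalues as $\phi_N$. By the Hoffman-Wielandt inequality [15], any two normal approximants have the same limit.

**(b)** *If $\phi_N\rightsquigarrow\nu$, the empirical measure of the $x_i$ tends to the law of $|z|^2$ under $\nu$.* This follows from the Hoffman-Wielandt inequality for singular values.

**(c)** *If $\phi_N\rightsquigarrow\nu$, then $\Phi(\phi_N)\rightsquigarrow\Phi_*\nu$.* Indeed $\|a(Y)-a(Y')\|_2\le\sup|a'|\,\|Y-Y'\|_2$, so $\Phi$ is Lipschitz uniformly in $N$. Also, $\Phi$ maps a normal matrix with eigenvalues $z_i$ to a normal matrix with eigenvalues $\Phi(z_i)$.

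**(d)** *If $\phi_N\rightsquigarrow\nu$ and $\|\phi_N\|_2^2=O(N)$, then*

$$N^{-1}\big(\|\Phi(\phi_N)\|_2^2-\|\phi_N\|_2^2\big)\to\int\big(|\Phi(z)|^2-|z|^2\big)\,d\nu .$$

Replacing $\phi_N$ by $M_N$ changes the left side by $o(1)$. The integrand grows at most linearly, and the second moments of $\nu_{M_N}$ are bounded.

Appendix B shows that there are enough shears to rearrange a profile.

**Rearrangement Lemma.** *Let $F:\mathbb C\to\mathbb R$ be continuous. Suppose that it equals $\mathrm{const}-|z|^2$ outside a compact set, or that it is non-negative with compact support. Then there are a square $Q$ and a continuous radial function $F^*$, equal to $F$ outside $Q$ and equimeasurable with $F$ on $Q$, with the following property.*

*For each $\varepsilon>0$ there is an area preserving bijection $\theta$ of the plane, equal to the identity outside $Q$, with $|F^*\circ\theta-F|\le\varepsilon$. Each of $\theta$ and $\theta^{-1}$ is the limit, at every point, of compositions of shears $\Phi_j$ with $\sup_{j,z}|\Phi_j(z)-z|<\infty$.*

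### 4.2 The upper bound

We prove the upper bound for every normalized weight $w$. Define $I_w$ by (5) with $u_w$ in place of $u$, and with $0\cdot\infty=0$. Then

$$I_w(\nu)=\sup_{h\in C_c(\mathbb C)}\Big\{\int h\,d\nu-\int\big[p(u_w+h)-p(u_w)\big]dA\Big\}.\tag{18}$$

Indeed, by Lusin's theorem the supremum is unchanged if $h$ ranges over bounded Borel functions of compact support, and it can then be computed pointwise.

Thus $I_w$ is lower semicontinuous. Letting $h\uparrow|z|^2/2$ gives $I_w(\nu)\ge\frac12\int|z|^2d\nu-c$, so its level sets are compact. Its only zero is $p'(u_w)\,dA$.

Fix $b>0$, a probability measure $\nu$ with $\int|z|^2d\nu\le b$, and $h\in C_c(\mathbb C)$. If $w\le c\,e^{-x}$, set

$$w_k(x)=\max\{w(x),\,c\,e^{-\max(x,k)}\}.$$

These are positive weights that decrease to $w$ and equal $c\,e^{-x}$ for $x\ge k$. Apply the Rearrangement Lemma to $U=u_{w_k}+h$, and write $U^*=u_{w^*}$, where $w^*$ is again a weight. By dominated convergence there is a composition of shears $\Phi$ with

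$$\int(U^*\circ\Phi-U)\,d\nu\ge-2\varepsilon .$$

Let $x_i'$ be the squared singular values of $\Phi(\phi)$. The functions $x+\log w^*(x)$ and $x+\log w_k(x)$ are bounded and continuous. By (b), (c) and (d), along any sequence $\phi_N\rightsquigarrow\nu$ with $\|\phi_N\|_2^2\le bN$,

$$\frac1N\sum_i\big[\log w^*(x_i')-\log w_k(x_i)\big]\to\int(U^*\circ\Phi-U+h)\,d\nu\ge\int h\,d\nu-2\varepsilon .\tag{19}$$

Fix a metric for the weak topology. Let $\mathcal A_\delta$ be the event that $\nu_\phi$ lies within $\delta$ of $\nu$, that $\|\phi\|_2^2\le bN$, and that $D\le3N^{3/4}$. If $\delta$ is small enough and $N$ is large, then on $\mathcal A_\delta$

$$\prod_iw(x_i)\le\prod_iw_k(x_i)\le e^{-N(\int h\,d\nu-3\varepsilon)}\prod_iw^*(x_i').$$

Otherwise (a) would produce a sequence contradicting (19).

Integrate this inequality against $\mathfrak m$, which $\Phi$ preserves. The result is

$$\mathbb P_w(\mathcal A_\delta)\le e^{-N(\int h\,d\nu-3\varepsilon)}\,\mathcal Z(w^*)/\mathcal Z(w).$$

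Equimeasurability gives $\int p(U^*)\,dA=\int p(U)\,dA$. Hence, by (F1),

$$\lim_{\delta\to0}\limsup_N\frac1N\log\mathbb P_w(\mathcal A_\delta)\le-\int h\,d\nu+\int\big[p(u_{w_k}+h)-p(u_w)\big]dA+3\varepsilon .$$

Let $\varepsilon\to0$ and $k\to\infty$, and optimize over $h$. By (18), the left side is at most $-I_w(\nu)$.

The set $\{\nu:\int|z|^2d\nu\le b\}$ is compact, and it contains $\nu_\phi$ whenever $\|\phi\|_2^2\le bN$. Cover its intersection with a closed set $\mathcal C$ by finitely many small balls, and use (17) and (F2). This gives

$$\limsup_N\frac1N\log\mathbb P_w(\nu_\phi\in\mathcal C)\le\max\Big\{-\inf_{\mathcal C}I_w,\ c-\frac b2\Big\}.$$

Letting $b\to\infty$ proves the upper bound. In particular, for every normalized weight,

$$\nu_\phi\to p'(u_w)\,dA\quad\text{in }\mathbb P_w\text{-probability}.\tag{20}$$

### 4.3 The lower bound

Let $\mathcal U$ be open and let $\nu=n\,dA\in\mathcal U$ have $I(\nu)<\infty$. We may assume that $n$ is continuous with compact support. To see this, first replace $n$ by $0$ outside $E_j=\{|z|\le j,\ n\le j\}$. This raises (5) by at most $\int_{E_j^c}p(u)\,dA$, which tends to $0$. Spread the lost mass uniformly over a fixed $E_{j_0}$ of positive area, at a cost that also tends to $0$. Finally mollify, using bounded convergence.

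Apply the Rearrangement Lemma to $n$, and put $\nu^*=n^*dA$. Then $(\theta^{-1})_*\nu^*=(n^*\circ\theta)\,dA$ is as close to $\nu$ as we wish. So for each $\varepsilon>0$ there is a composition of shears $\Phi$ such that $\tilde\nu=\Phi_*\nu^*$ satisfies

$$\tilde\nu\in\mathcal U,\qquad\int u\,d\tilde\nu\ge\int u\,d\nu-\varepsilon .$$

Define $w$ by $p'(u_w)=n^*$. It is a normalized weight supported in some interval $[0,b]$. By (17) and (20), if $\delta_N\to0$ slowly enough, the sets

$$\mathcal B_N=\{\phi:\ \mathrm{dist}(\nu_\phi,\nu^*)<\delta_N,\ \|\phi\|^2\le b,\ D\le3N^{3/4}\}$$

have $\mathbb P_w(\mathcal B_N)\to1$.

The function $\log w$ is upper semicontinuous and bounded above. By (a) and (b), $\sum_i\log w(x_i)\le N\int n^*u_w\,dA+o(N)$ uniformly on $\mathcal B_N$. Now $n^*u_w-p(u_w)=\mathcal F(n^*)$, and $\int\mathcal F(n^*)\,dA=\int\mathcal F(n)\,dA$. So (F1) gives

$$\mathfrak m\big(\Phi(\mathcal B_N)\big)=\mathfrak m(\mathcal B_N)\ge\exp\Big(-N\int\mathcal F(n)\,dA-o(N)\Big).$$

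Matrices in $\Phi(\mathcal B_N)$ have bounded norm, and by (c) any sequence of them satisfies $\phi_N\rightsquigarrow\tilde\nu$. By (b), $\sum_i(\mu-v(x_i))=N\int u\,d\tilde\nu+o(N)$ uniformly on this set. Using (F1) for the weight $e^{\mu-v}$, we find

$$\mathbb P\big(\Phi(\mathcal B_N)\big)\ge e^{-N(I(\nu)+\varepsilon)-o(N)} .$$

By (17), this bound survives the removal of the matrices with $D>3N^{3/4}$. By (a), all the remaining matrices have $\nu_\phi\in\mathcal U$ once $N$ is large. This proves the lower bound, and with it Theorem 1.

## 5 Eigenvector Overlaps as the Pressure of the Gas

We now show that (14) becomes the equation of hydrostatic equilibrium. Write $\Pi_i=r_il_i^\dagger$ with $\|r_i\|=1$, so that $\|l_i\|^2=\mathcal O_{ii}$. Since $(\phi-z_i)r_i=0$,

$$\|(\phi-z_i)^\dagger r_i\|^2=\langle r_i,Cr_i\rangle\le\|C\|,\qquad(\phi^\dagger\phi-|z_i|^2)\,r_i=z_i(\phi-z_i)^\dagger r_i .$$

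The spectral theorem for $\phi^\dagger\phi$ then gives

$$\Big|\mathrm{Tr}\big[\Pi_i\,v'(\phi^\dagger\phi)\big]-v'(|z_i|^2)\Big|\le\kappa\sqrt{\mathcal O_{ii}},\qquad\kappa=\|\phi\|\,\|C\|^{1/2}\max_{[0,\|\phi\|^2]}|v''| .$$

Weyl's majorant theorem [15] states that $\sum_i\Psi(|z_i|^2)\le\sum_i\Psi(x_i)$ whenever $y\mapsto\Psi(e^y)$ is convex and non-decreasing. Together with (F2) it gives, for every $q>0$,

$$\mathbb E\sum_i|z_i|^{2q}\le\mathbb E\sum_ix_i^q\le c_qN .\tag{21}$$

Hence each moment of $\|\phi\|$ grows more slowly than any power of $N$. By (11) it follows that $\mathbb E\big[(1+\|\phi\|)^4\kappa^2\big]\to0$. For tempered $\eta$ with $|\eta(z)|\le c(1+|z|)$, the Cauchy-Schwarz inequality turns (14) into

$$\mathbb E\sum_i\bar\partial\eta(z_i)\,\mathcal O_{ii}=\mathbb E\sum_iz_i\eta(z_i)\,v'(|z_i|^2)+o(1)\sqrt{N\,\mathbb E\,\mathrm{Tr}\,\mathcal O}.\tag{22}$$

Take $\eta=\bar z$. Since $\mathbb E\,\mathrm{Tr}\,\mathcal O$ is finite, (21) and (22) imply

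$$\mathbb E\,\mathrm{Tr}\,\mathcal O\le cN .\tag{23}$$

The error in (22) is therefore $o(N)$. By Theorem 1 and (21), the main term divided by $N$ converges to

$$\int\eta\,z\,v'(|z|^2)\,p'(u)\,dA=-\int\eta\,\bar\partial[p(u)]\,dA=\int(\bar\partial\eta)\,p(u)\,dA .$$

Every $f\in C_c^\infty$ equals $\bar\partial\eta$ for its Cauchy transform $\eta$, which is bounded and tempered. The function $f=1$ arises from $\eta=\bar z$. Thus the positive measures in (6) converge vaguely and their total masses converge, so they converge weakly. This proves Theorem 2.

## 6 Compressibility of the Gas of Complex Eigenvalues

The variance (7) is the one suggested by expanding (5) to second order. A large deviation principle does not imply a central limit theorem, however, so a separate argument is needed. In this section $v=x$.

### 6.1 A sharper bound on the departure from normality

We first prove that

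$$\mathbb E\,D=o(\sqrt N).\tag{24}$$

Let $H$ be as in Section 3.1 and put $J=\mathrm{Tr}\,HC\ge D$. Since $\mathrm{Tr}\,e^H=N$ and $\mathrm{Tr}\,e^{-H}=\mathrm{Tr}\,\mathcal O$, we have

$$\|H\|_2^2\le\mathrm{Tr}\big(e^H+e^{-H}-2\big)\le\mathrm{Tr}\,\mathcal O,\qquad2+|d_{ab}|\le\Lambda:=2+\log(N\,\mathrm{Tr}\,\mathcal O).$$

For real $y$ one has $e^{-y}-1+y\ge y^2/(2+|y|)$. So (15) gives

$$\|[H,X]\|_2^2\le\|[H,\phi]\|_2^2\le\Lambda J .$$

Fix $\delta>0$. In an eigenbasis of $X$, let $C_\delta$ be the part of $C$ formed by the entries with $|a_j-a_k|\le\delta$. Splitting $J$ accordingly gives

$$J\le\|H\|_2\|C_\delta\|_2+\delta^{-1}\sqrt{\Lambda J}\,\|C\|_2,\qquad\text{so}\qquad J\le2\|H\|_2\|C_\delta\|_2+\delta^{-2}\Lambda\|C\|_2^2 .$$

By (23) and Jensen's inequality, $\mathbb E\|H\|_2^2\le cN$ and $\mathbb E\Lambda^2=O(\log^2N)$. The conditional Gaussian law of Section 2 gives

$$\mathbb E\|C\|_2^4\le c,\qquad\mathbb E\|C_\delta\|_2^2\le cN^{-2}\,\mathbb E\,\#\{(j,k):|a_j-a_k|\le\delta\}.$$

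By (17), (20) and the Hoffman-Wielandt inequality, the empirical measure of the $a_j$ converges in probability to the law of $\mathrm{Re}\,z$ under $p'(u)\,dA$. This law has no atoms, so $\limsup_N\mathbb E\|C_\delta\|_2^2\to0$ as $\delta\to0$. The Cauchy-Schwarz inequality now gives $\mathbb EJ=o(\sqrt N)$, which proves (24).

### 6.2 Gaussian fluctuations

Write $f=f_0+f_1$, where $f_0=F(|z|^2)$ is the angular average of $f$. Then $\sigma^2(f)=\sigma^2(f_0)+\int f_1^2\,p''(u)\,dA$.

The function $(xF')'=\frac14\Delta f_0$ is bounded by some $c$, and therefore so is $F'$. Weyl's theorem applies to $\Psi(x)=cx\pm F(x)$ and gives

$$\Big|\sum_if_0(z_i)-\sum_iF(x_i)\Big|\le cD .$$

By (24) and (F3), Theorem 3 holds for $f_0$.

To include $f_1$ we use the Weyl calculus. For real $h\in C_c^\infty$, written as $h(z)=\int\hat h(k)\,e^{i(k_1\mathrm{Re}\,z+k_2\mathrm{Im}\,z)}d^2k$, set

$$h^W=\int\hat h(k)\,e^{i(k_1X+k_2Y)}\,d^2k,\qquad\tau_h=\mathrm{Tr}\,h^W .$$

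The matrix $h^W$ is hermitian and has bounded norm. The gradients of $\tau_h$ with respect to $X$ and $Y$ are $(\partial_1h)^W$ and $(\partial_2h)^W$.

In a Schur basis of $\phi$, the matrix $k_1X+k_2Y$ has diagonal entries $k_1\mathrm{Re}\,z_i+k_2\mathrm{Im}\,z_i$. Its off-diagonal part has Hilbert-Schmidt norm at most $|k|\sqrt D$. Expand in the off-diagonal part by Duhamel's formula. The first-order term has zero trace, so

$$\big\|h^W-\mathrm{diag}\,h(z_i)\big\|_2\le c\sqrt D,\qquad\Big|\tau_h-\sum_ih(z_i)\Big|\le cD .\tag{25}$$

Let $\partial_\vartheta$ be the angular derivative. The function $\chi(z)=\frac1{2\pi}\int_0^{2\pi}\vartheta\,f(e^{i\vartheta}z)\,d\vartheta$ lies in $C_c^\infty$ and satisfies $\partial_\vartheta\chi=f_1$. Let $\xi$ be the Hamiltonian vector field of $\tau_\chi$,

$$\xi X=(\partial_2\chi)^W,\qquad\xi Y=-(\partial_1\chi)^W .$$

It is divergence free. It leaves $C$ unchanged, because $k_1X+k_2Y$ commutes with its own exponential. The Weyl calculus is covariant under rotations, and so

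$$\xi\|\phi\|_2^2=2\,\frac{d}{d\vartheta}\tau_\chi(e^{i\vartheta}\phi)\Big|_{\vartheta=0}=2\tau_{f_1}.$$

Integration by parts along $\xi$ therefore gives

$$2\,\mathbb E\big[\tau_{f_1}\,e^{i\tau_h/\sqrt N}\big]=\frac i{\sqrt N}\,\mathbb E\big[(\xi\tau_h)\,e^{i\tau_h/\sqrt N}\big],\tag{26}$$

where $\xi\tau_h=\mathrm{Tr}\big[(\partial_1h)^W(\partial_2\chi)^W-(\partial_2h)^W(\partial_1\chi)^W\big]$. By (25) and Theorem 1, $\xi\tau_h/N$ converges in $L^1$ to

$$\int(\partial_1h\,\partial_2\chi-\partial_2h\,\partial_1\chi)\,p'(u)\,dA=2\int h\,f_1\,p''(u)\,dA .$$

The last step is an integration by parts in the plane, with $u=\mu-|z|^2$.

Take $h=f_0+sf_1$ and $\varphi_N(s)=\mathbb E\,e^{i\tau_h/\sqrt N}$. Since $\int f_0f_1\,p''(u)\,dA=0$, equation (26) gives

$$\varphi_N'(s)=-s\,\varphi_N(s)\int f_1^2\,p''(u)\,dA+o(1),$$

uniformly for $s\in[0,1]$. Hence

$$\varphi_N(1)=\varphi_N(0)\,e^{-\frac12\int f_1^2p''(u)\,dA}+o(1).$$

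By rotation invariance, $\sum_if(z_i)$ and $\sum_if_0(z_i)$ have the same mean. Combining this with (24), (25) and the radial case, the characteristic function at $1$ of the centered and scaled statistic tends to $e^{-\sigma^2(f)/2}$. Applying the result to all real multiples of $f$ proves Theorem 3.

## 7 Conclusion

In the regime (2), the Fermi gas found in [1] for the singular values also governs the complex spectrum. The mean overlap density is $p$ and the eigenvalue density is $p'$. For Ginibre's potential the density of the fluctuations is $p''$. The cost of an arbitrary macroscopic profile is given by the Legendre transform of $p$.

Our results have two limitations. They concern macroscopic observables, and do not identify the point process at the scale $N^{-1/2}$ of the eigenvalue spacing. They also do not cover an $N$-independent potential $V$ with a global minimum away from the origin, such as the cubic potential simulated in [1], for which the gas should contract toward a circle before the crossover is reached. The same cubic polynomial is covered when it is used as $v$.

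## Appendix A: Semiclassical Estimates for the Fermi Gas

We prove (F1)–(F3) by the standard Szegő-type argument. For related fluctuation results on fermions at positive temperature, see [16].

Let $L$ be the operator on $L^2(0,\infty)$ with kernel

$$\sqrt{w(x)}\;\lambda^{-1}e^{-\pi(x-y)^2/\lambda^2}\sqrt{w(y)} .$$

Then $0\le L\le\sup w$ and $\mathrm{Tr}\,L=O(N)$. Put $K=L(1+L)^{-1}$. By (10), $\mathcal Z(w)$ is the coefficient of $\zeta^N$ in $\det(1+\zeta L)$. Therefore

$$\mathcal Z(w)=\det(1+L)\,\Pr(S=N),\tag{27}$$

where $S$ is a sum of independent Bernoulli variables whose means are the eigenvalues of $K$.

We allow $L$ to be built from weights $w_N\to w$ that converge uniformly and share a bound $c\,e^{-x}$. Let $F_1,\dots,F_q$ be bounded and continuous. In the integral for $\mathrm{Tr}(F_1L\cdots F_qL)$ substitute $x_j=x_1+\lambda y_j$ for $j\ge2$. Dominated convergence gives

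$$\frac1N\mathrm{Tr}(F_1L\cdots F_qL)\to\frac1\ell\int_0^\infty\!dx\int_{\mathbb R}dk\ F_1\cdots F_q\,\big(w\,e^{-\pi k^2}\big)^q .$$

Approximate $s^{-1}\log(1+s)$ and $(1+s)^{-1}$ uniformly by polynomials on a bounded interval containing the spectra. Since $\mathrm{Tr}\,L=O(N)$, we obtain

$$\frac1N\log\det(1+L)\to\int p\,dx,\qquad\frac1N\mathrm{Tr}\,K\to\int p'\,dx,\qquad\frac1N\mathrm{Tr}\big[F_1KF_2(1-K)\big]\to\int F_1F_2\,p''\,dx,\tag{28}$$

with $p,p',p''$ evaluated at $\log w(x)$. The first limit and (27) give the inequality in (F1).

Now let $w$ be normalized. By (28) and monotonicity, there are $\zeta_N\to1$ such that the weight $\zeta_Nw$ has $\mathbb ES=\mathrm{Tr}\,K=N$. For this weight $\mathrm{Var}\,S\sim N\int p''dx$. The local limit theorem for sums of independent Bernoulli variables [17] states that, with $\varsigma^2=\mathrm{Var}\,S$ and an absolute constant $c$,

$$\sup_j\Big|\varsigma\Pr(S=j)-\frac1{\sqrt{2\pi}}\,e^{-(j-\mathbb ES)^2/2\varsigma^2}\Big|\le\frac c\varsigma .\tag{29}$$

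It extends to infinite sums of finite mean by truncation. Thus $\Pr(S=N)$ is of order $N^{-1/2}$. Since $\mathcal Z(\zeta_Nw)=\zeta_N^N\mathcal Z(w)$, equation (27) gives the equality in (F1).

By the Hadamard-Fischer inequality, the mean density of the $x_i$ is at most

$$\lambda^{-1}\zeta_Nw(x)\,\frac{\Pr(S=N-1)}{\Pr(S=N)}\le cNw(x).$$

Hadamard's inequality also gives

$$\mathcal Z(w)\,\mathbb E_w\,e^{\sum_ix_i/2}\le\frac1{N!}\Big(\lambda^{-1}\!\int w\,e^{x/2}dx\Big)^N\le e^{cN}.$$

With (F1) and Markov's inequality, this proves (F2).

For (F3), subtract a constant from $F$ so that $\int Fp''dx=0$. Let $L_s,K_s,S_s$ belong to the weight $\zeta_Nw\,e^{sF/\sqrt N}$. By (28), uniformly for bounded $s$,

$$\partial_s^2\log\det(1+L_s)=\frac1N\mathrm{Tr}\big[FK_sF(1-K_s)\big]\to\int F^2p''dx,$$

$$\partial_s\,\mathbb ES_s=\frac1{\sqrt N}\mathrm{Tr}\big[FK_s(1-K_s)\big]=o(\sqrt N).$$

Also $\mathrm{Var}\,S_s\sim\mathrm{Var}\,S_0$, so (29) gives $\Pr(S_s=N)/\Pr(S_0=N)\to1$. By (27),

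$$\mathbb E\exp\Big(\frac s{\sqrt N}\Big[\sum_iF(x_i)-\mathrm{Tr}\,FK_0\Big]\Big)\to\exp\Big(\frac{s^2}2\int F^2p''dx\Big)$$

for all real $s$. This implies convergence in law and convergence of the means, and (F3) follows.

## Appendix B: Rearranging the Plane by Shears

We prove the Rearrangement Lemma. Choose a closed disk centered at $0$, so large that $F$ is radial outside it and attains its minimum over the disk on the whole boundary circle. Inside the disk let $F^*$ be the symmetric decreasing rearrangement of $F$, and outside let $F^*=F$. The distribution of the values of $F$ on the disk has connected support, so $F^*$ is continuous. Let $Q$ be a half-open square containing the disk.

Tile the plane by congruent half-open square cells, so that $Q$ is a union of at least four cells. Take them so small that $F$ and $F^*$ vary by at most $\varepsilon/5$ on any two adjacent cells of $Q$.

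Order the cells of $Q$ by the value of $F$ at their centers, and again by the value of $F^*$. By equimeasurability, the $j$-th values in the two lists differ by at most $2\varepsilon/5$. Let $\theta$ translate the $j$-th cell of the first list onto the $j$-th cell of the second. Then $|F^*\circ\theta-F|\le4\varepsilon/5$. If this permutation is odd, follow it by the exchange of two adjacent cells. Now $\theta$ is even and $|F^*\circ\theta-F|\le\varepsilon$.

Let $\rho$ shift one infinite row of cells by one step, and let $\gamma$ shift one infinite column by one step. Their supports share a single cell. Hence $\rho\gamma\rho^{-1}\gamma^{-1}$ is a 3-cycle of that cell, a horizontal neighbor and a vertical neighbor. All four orientations of such a triple arise by reversing the shifts.

A family of 3-cycles whose supports connect a finite set generates its alternating group. So $\theta$ and $\theta^{-1}$ are finite compositions of row and column shifts.

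Each shift has the form of a shear whose profile $a$ is a constant times the indicator of a half-open interval. Choose uniformly bounded $a_j\in C_c^\infty(\mathbb R)$ such that, for each $y$, we have $a_j(y)=a(y)$ for all large $j$. Making this replacement in every factor gives maps $\Phi_j$ of uniformly bounded displacement. For each $z$ they satisfy $\Phi_j(z)=\theta(z)$ for all large $j$. The same construction applies to $\theta^{-1}$.

## Appendix C: Two Eigenvalues

The case $N=2$ shows how two different interactions lead to the same thermodynamics. Let $r=|z_1-z_2|^2$, and let $s$ be the squared modulus of the off-diagonal Schur entry. Then $\mathrm{Tr}\,C^2=2s^2+2sr$, the Jacobian of the Schur decomposition is proportional to $r$, and $\mathcal O_{11}=1+s/r$.

Without a confining potential, the Boltzmann factor of the pair, normalized to $1$ at infinite separation, is

$$W(r)=2tr\int_0^\infty e^{-2t(s^2+sr)}ds=1-4t\int_0^\infty s\,e^{-2t(s^2+sr)}ds .$$

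Thus $1-W\sim t^{-1}|z_1-z_2|^{-4}$ at large distance. For two squared singular values, (10) gives instead the factor $1-e^{-2t(x_1-x_2)^2}$, with Gaussian decay. Nevertheless the excluded area equals the excluded length:

$$\int(1-W)\,dA=2\int_0^\infty e^{-2ts^2}ds=\int_{\mathbb R}e^{-2tx^2}dx=\frac\lambda{\sqrt2}.$$

The integrated excess overlap is

$$\int_0^\infty\!dr\;2tr\int_0^\infty\frac sr\,e^{-2t(s^2+sr)}ds=\frac\lambda{2^{3/2}} .$$

Multiplied by the particle density $Nn$, these two numbers reproduce the first terms of the low-density expansions of (3),

$$\frac{p''}{p'}=1-\frac{\ell n}{\sqrt2}+\cdots,\qquad\frac p{p'}=1+\frac{\ell n}{2^{3/2}}+\cdots .$$
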